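# Sharp Worst-Case Regret in Finite Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the largest minimax regret of a finite partial monitoring game with $k$ actions, horizon $n$ and loss estimators of norm at most $v$. It is $vk\sqrt{n\log k}$ for locally observable games, $vk\sqrt n$ for non-degenerate locally observable games, and $(vk^2n)^{2/3}$ for globally observable games, each truncated at $n$. Thus the bound of Lattimore and Szepesvári for easy games can be improved by a factor of $\sqrt k$ and no more, and its logarithm is needed only because of duplicate actions. We also confirm their conjecture that exponential dependence on the number of outcomes is unavoidable, and find the exact exponent. The matching upper bounds use an information inequality for targets that move over time.

## 1 Introduction

A finite partial monitoring game consists of a loss function $\mathcal L:[k]\times[d]\to[0,1]$ and a signal function $\Phi:[k]\times[d]\to\Sigma$. An adversary fixes outcomes $x_1,\dots,x_n\in[d]$ in advance. In round $t$ the learner picks $A_t\in[k]$, pays $\mathcal L(A_t,x_t)$ and is shown only $\Phi(A_t,x_t)$. The minimax regret is
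$$\mathfrak R_n^*=\inf_{\text{policies}}\ \max_{x\in[d]^n}\ \max_{a\in[k]}\ \mathbb E\sum_{t=1}^n\big(\mathcal L(A_t,x_t)-\mathcal L(a,x_t)\big).$$

Nontrivial learnable games have regret of order $n^{1/2}$ (easy games) or $n^{2/3}$ (hard games). Our subject is the factor in front. Lattimore and Szepesvári (2019b) bound it using $k$ and the supremum norm $v$ of the functions that recover loss differences from signals. They ask for lower bounds, ask whether $v$ is a fundamental quantity, and conjecture that it can be exponential in $d$.

A small example shows why an easy game can be much harder than a bandit. Let $k$ be odd, and let the outcome be $k$ signs that sum to $\pm1$. The first action bets on $+1$, the others bet on $-1$, and action $i$ reveals sign $i$. Then $v\le1$, but a bias $\varepsilon$ in the sum appears in each signal as a bias of only $\varepsilon/k$. Our lower bounds develop this way of spreading information over actions.

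| Class of games | Norm | Previous upper bound | Worst case (Theorem 3) |
|---|---|---|---|
| Locally observable | $v_{\rm loc}$ | $vk^{3/2}\sqrt{n\log k}$ | $\Theta(vk\sqrt{n\log k})$ |
| Locally observable, non-degenerate | $v_{\rm loc}$ | $vk^{3/2}\sqrt{n\log k}$ | $\Theta(vk\sqrt n)$ |
| Globally observable | $v_{\rm glo}$ | $(vk^2n)^{2/3}(\log k)^{1/3}$ | $\Theta((vk^2n)^{2/3})$ |
| Globally observable | $v_{\rm all}$ | $(vkn)^{2/3}(\log k)^{1/3}$ | $\Theta((vkn)^{2/3}(\log k)^{1/3})$ |

*Table 1: Bounds are truncated at $n$. The norms are defined in Section 5.*

**Contributions.** We prove all four lower bounds in Table 1 and the first three upper bounds. The second row is the most delicate. It is attained by playing greedily while exploring each action at a rate that fades as the action falls behind. We also determine how long a learnable game can have linear regret. For $k\le d$ and $k\to\infty$, the answer is $k^{(1+o(1))d}$ rounds.

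## 2 Related work

The classification of finite games is presented by Bartók et al. (2014) and Lattimore and Szepesvári (2019a). The previous bounds in rows one, two and four of Table 1 come from Lattimore and Szepesvári (2019b), who extend the method of Russo and Van Roy (2016). The third is in Lattimore and Szepesvári (2020b, Chapter 37). Exploration by optimisation (Lattimore and Szepesvári, 2020a) makes such bounds algorithmic. It has recently been applied to linear games (Di Gennaro et al., 2025) and contextual games (Balagopalan et al., 2026).

The closest lower bound is by Lattimore and Szepesvári (2019a), who give two-action games with $m$ signals and regret $\Omega(m\sqrt n)$. We take from them the idea of hiding a loss behind wide noise, and combine it with additive secret sharing. The factor $(\log k)^{1/3}$ is familiar from label efficient prediction (Cesa-Bianchi et al., 2005). Our exponential examples are built from the ill-conditioned matrices of Alon and Vũ (1997).

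Chaining of mutual information is due to Asadi et al. (2018), and Min and Russo (2023) study the information ratio when the optimal action changes. Theorem 1 is a Bayesian relative of fixed share (Herbster and Warmuth, 1998). We use it to chain in a metric that is random and grows during play.

## 3 Notation and conventions

Universal positive constants are written $C$ and $c_0$ and may change between appearances. We write $A\asymp B$ if $c_0B\le A\le CB$. The loss vector of action $a$ is $\ell_a=\mathcal L(a,\cdot)\in[0,1]^d$. The *gap* of $a$ under an outcome distribution $u$ is $\langle\ell_a,u\rangle-\min_b\langle\ell_b,u\rangle$. A function $f:[k]\times\Sigma\to\mathbb R$ is an *estimator* of $h\in\mathbb R^d$ if
$$h(x)=\sum_{c=1}^kf(c,\Phi(c,x))\qquad\text{for all }x\in[d].$$

**Priors and policies.** The minimax regret equals the supremum over priors of the optimal Bayesian regret $\mathfrak{BR}_n$ (Lattimore and Szepesvári, 2019b, Theorem 1). For upper bounds we therefore let $X=(X_t)_{t\le n}$ have an arbitrary known law.

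Let $\mathcal F_t$ be the history before round $t$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the action $A_t$ has law $P_t$ and is independent of $X$. Let $u_t$ be the posterior law of $X_t$ and put $\eta_t=u_t-e_{X_t}$, where $e_x$ is a standard basis vector. Thus $\mathbb E_t\eta_t=0$.

For an outcome distribution $Q$, let $D_{tc}(Q)$ be the relative entropy of the law of $\Phi(c,\cdot)$ under $Q$ with respect to its law under $u_t$. If $f$ is an estimator of $h$, Pinsker's inequality gives
$$\langle h,u_t-Q\rangle\le\sum_c\|f(c,\cdot)\|_\infty\sqrt{2D_{tc}(Q)}.\tag{1}$$

## 4 The regret information tradeoff for moving targets

The usual analysis measures information about one fixed random variable. We allow a vector of random weights that changes between rounds, and pay for the total weight that leaves its coordinates.

**Theorem 1.** *Let $I$ be finite, $\rho\in(0,\infty)^I$ and $B,\sigma>0$. For $t\in[n]$ and $i\in I$, let $W_{ti}\in[0,B\rho_i]$ be a function of $X$ and the history before round $t$. Let $h_{ti}\in\mathbb R^d$ be $\mathcal F_t$-measurable and have an estimator $f$ with*
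$$\sum_c\|f(c,\cdot)\|_\infty^2/P_{tc}\le\sigma^2 .$$
*Put $W_{n+1,i}=0$ and*
$$\mathsf{mass}=\mathbb E\sum_{t,i}(\rho_i+W_{ti}),\qquad \mathsf{out}=\mathbb E\sum_{t,i}(W_{ti}-W_{t+1,i})_+ .$$
*Then*
$$\mathbb E\sum_{t,i}W_{ti}\langle h_{ti},\eta_t\rangle\le\sigma\sqrt{2\,\mathsf{mass}\cdot\mathsf{out}\cdot\log(1+B)} .$$

*Proof.* Fix $i$ and drop it from the notation. Define
$$w_t=\rho+\mathbb E_tW_t,\qquad w_t'=\rho+\mathbb E_{t+1}W_t,\qquad \psi(w)=w\log(w/\rho)-w,$$
and let $Q=\mathbb E_t[(\rho+W_t)e_{X_t}]/w_t$. By Bayes' rule, $w_t'/w_t$ is the likelihood ratio of the observed signal under $Q$ against $u_t$. Since $\mathbb E_tw_t'=w_t$,
$$\mathbb E_t\psi(w_t')-\psi(w_t)=\mathbb E_t[w_t'\log(w_t'/w_t)]=w_t\sum_cP_{tc}D_{tc}(Q).$$
Using $\mathbb E_t\eta_t=0$, then (1) and Cauchy–Schwarz,
$$\mathbb E_t[W_t\langle h_t,\eta_t\rangle]=w_t\langle h_t,u_t-Q\rangle\le\sigma\sqrt{2w_t\big(\mathbb E_t\psi(w_t')-\psi(w_t)\big)}.\tag{2}$$
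On $[\rho,(1+B)\rho]$ we have $0\le\psi'\le\log(1+B)$. Also $w_{n+1}=\rho$ and $w_t'-w_{t+1}=\mathbb E_{t+1}[W_t-W_{t+1}]$. Hence
$$\mathbb E\sum_t\big(\psi(w_t')-\psi(w_t)\big)\le\mathbb E\sum_t\big(\psi(w_t')-\psi(w_{t+1})\big)\le\log(1+B)\,\mathbb E\sum_t(W_t-W_{t+1})_+ .$$
Sum (2) over $t$ and $i$, take expectations and apply Cauchy–Schwarz. ∎

## 5 Finite partial monitoring games

The *cell* $C_a$ is the set of outcome distributions under which $a$ has gap zero. An action is *Pareto optimal* if its cell has dimension $d-1$. Pareto optimal actions $a,b$ are *neighbours* if $\dim(C_a\cap C_b)=d-2$. For such an edge $e=\{a,b\}$, let $\mathcal N_e$ be the set of actions whose loss vectors lie on the segment $[\ell_a,\ell_b]$. *Duplicates* are distinct actions with equal loss vectors. A game is *non-degenerate* if all actions are Pareto optimal and there are no duplicates.

We use three norms. Each is the least $v$ such that $\ell_a-\ell_b$ has an estimator with $\|f\|_\infty\le v$:

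- $v_{\rm glo}$: for all neighbours $a,b$;
- $v_{\rm loc}$: for all neighbours $a,b$, with $f(c,\cdot)=0$ for $c\notin\mathcal N_{\{a,b\}}$;
- $v_{\rm all}$: for all Pareto optimal $a,b$.

The game is *globally observable* if $v_{\rm glo}<\infty$ and *locally observable* if $v_{\rm loc}<\infty$.

Let $\Pi$ contain one action for each Pareto optimal loss vector. The cells of $\Pi$ cover the simplex. Paths and edges below belong to the neighbourhood graph on $\Pi$. The next lemma is standard (Appendix B).

**Lemma 2.** *(a) Let $u$ be a distribution and let $g\in\Pi$ minimise $\langle\ell_g,u\rangle$. Every $a\in\Pi$ has a simple path to $g$ along which $\langle\ell_\cdot,u\rangle$ does not increase.*

*(b) An action that is not Pareto optimal lies in $\mathcal N_e$ for at most one edge $e$. Every action lies in $\mathcal N_e$ for at most two edges of a simple path.*

**Summary of new results.** Our main theorem establishes Table 1.

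**Theorem 3.** *Let $k\ge6$, $v\ge1$ and $n\ge1$. Taking suprema over finite games with $k$ actions,*

$$\sup_{v_{\rm loc}\le v}\mathfrak R_n^*\asymp\min\{n,\ vk\sqrt{n\log k}\},\tag{a}$$
$$\sup_{v_{\rm loc}\le v,\ \text{non-degenerate}}\mathfrak R_n^*\asymp\min\{n,\ vk\sqrt n\},\tag{b}$$
$$\sup_{v_{\rm glo}\le v}\mathfrak R_n^*\asymp\min\{n,\ (vk^2n)^{2/3}\},\tag{c}$$
$$\sup_{v_{\rm all}\le v}\mathfrak R_n^*\asymp\min\{n,\ (vkn)^{2/3}(\log k)^{1/3}\}.\tag{d}$$

*Each lower bound is attained by a game that does not depend on $n$. The upper bound in (b) holds whenever no Pareto optimal action has a duplicate.*

Lattimore and Szepesvári (2019b, Section 7) state the bound $3(vkn)^{2/3}(\log(k)/2)^{1/3}$ with $v=v_{\rm glo}$. Part (c) shows that this is false for large $k$. Their proof uses $v=v_{\rm all}$, and part (d) shows that the bound is then optimal.

Non-degenerate locally observable games with at most $m$ signals per action have $v_{\rm loc}\le m/2$ (Lattimore and Szepesvári, 2020a, Lemma 20). Part (b) therefore replaces their bound $O(mk^{3/2}\sqrt{n\log k})$ by $O(mk\sqrt n)$.

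The second theorem expresses the worst case through the size of the game alone.

**Theorem 4.** *Consider games with $d$ outcomes, $k\le2^d$ actions and at most $m\ge2$ signals per action, and let*
$$n_0=\min(k,d)^{\min(d,\,k(m-1))}.$$
*As $\min(k,d)\to\infty$, uniformly in $m$ and $n$,*
$$\sup_{\text{locally observable}}\mathfrak R_n^*\asymp\min\{n,\ n_0^{1/2+o(1)}n^{1/2}\},\qquad
\sup_{\text{globally observable}}\mathfrak R_n^*\asymp\min\{n,\ n_0^{1/3+o(1)}n^{2/3}\}.$$
*Moreover, for every $d\ge5$ there is a locally observable game with three actions and $\mathfrak R_n^*\ge c_0\min\{n,2^{d/3}\sqrt n\}$.*

## 6 Proof of Theorem 3: lower bounds

Say that a game has a *test of size $S$* if there is a $q\ge2$ such that, for every $\varepsilon\in(0,1]$, there are outcome distributions $u_0,\dots,u_q$ and disjoint sets of actions $\mathcal A_1,\dots,\mathcal A_q$ satisfying the following for all $a\in[q]$:

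1. Under $u_a$, every action outside $\mathcal A_a$ has gap at least $\varepsilon/4$.
2. For every action, the $\chi^2$-divergence of its signal law under $u_a$ from its signal law under $u_0$ is at most $\varepsilon^2\log(q)/S^2$.

An action is *blind* if its signal is constant. The test is *costly* if all other actions have gap at least $1/4$ under each of $u_1,\dots,u_q$.

**Lemma 5.** *A test of size $S$ implies $\mathfrak R_n^*\ge c_0\min\{n,S\sqrt n\}$. A costly test of size $S$ implies $\mathfrak R_n^*\ge c_0\min\{n,(Sn)^{2/3}\}$.*

*Proof.* Fix a policy and let $\mathbb P_a$ be the law of its history when outcomes are i.i.d. from $u_a$. Let $T_a$ be the fraction of rounds spent in $\mathcal A_a$ and $N$ the number of plays of actions that are not blind. Write $\operatorname{avg}$ for the average over $a\in[q]$. By the chain rule and $\mathrm{KL}\le\chi^2$,
$$K:=\operatorname{avg}\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le\frac{\varepsilon^2\log q}{S^2}\operatorname{avg}\mathbb E_aN .$$
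The Donsker–Varadhan inequality, the bound $q^{T}\le1+(q-1)T$ on $[0,1]$, and $\sum_aT_a\le1$ give
$$\log(q)\operatorname{avg}\mathbb E_aT_a\le K+\operatorname{avg}\log\mathbb E_0q^{T_a}\le K+\log(2-1/q)\le K+\tfrac58\log q .$$
Thus either $\operatorname{avg}\mathbb E_aN>S^2/(8\varepsilon^2)$, or $\operatorname{avg}\mathbb E_aT_a\le3/4$ and the average regret is at least $n\varepsilon/16$.

The choice $\varepsilon=\min\{1,S/\sqrt{8n}\}$ excludes the first alternative. For a costly test, the first alternative gives average regret at least $S^2/(32\varepsilon^2)$, and we choose $\varepsilon=\min\{1,(S^2/n)^{1/3}\}$. ∎

**Noise.** For an integer $M\ge1$, *noise of width $M$* is a variable $Z$ that equals $2z-M-1$ with probability $\frac2{M+1}\sin^2\frac{\pi z}{M+1}$, for $z\in[M]$. In particular $|Z|\le M-1$. Let $Q_\theta$ be the law of $Z$ plus an independent sign with mean $\theta$. Then
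$$\sum_y\Big(\sqrt{Q_1(y)}-\sqrt{Q_{-1}(y)}\Big)^2=2-2\cos\frac{\pi}{M+1}\le\frac{\pi^2}{(M+1)^2}.$$
If $|\theta'|\le1/3$, then $Q_{\theta'}\ge(Q_1+Q_{-1})/3$. Using $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, we obtain
$$\chi^2(Q_\theta\|Q_{\theta'})=\frac{(\theta-\theta')^2}4\sum_y\frac{(Q_1(y)-Q_{-1}(y))^2}{Q_{\theta'}(y)}\le\frac{15(\theta-\theta')^2}{(M+1)^2}.\tag{3}$$

**Sharing.** Let $s$ be the largest odd integer with $s\le k/2$, so that $s\ge\max(3,k/4)$. To *share* a sign $\xi$, draw signs $\zeta_1,\dots,\zeta_s$ uniformly subject to $\sum_i\zeta_i=\xi$, and draw independent noises $Z_1,\dots,Z_s$ of width $M$. With $Z_{s+1}=Z_1$, the shares are
$$Y_i=\zeta_i+Z_i-Z_{i+1}.$$
They satisfy $\sum_iY_i=\xi$ and $|Y_i|\le2M-1$. If $\xi$ has mean $\theta$, then $\zeta_i$ has mean $\theta/s$. Let $R_\theta$ be the resulting law of one share. By (3) and data processing,
$$\chi^2(R_\theta\|R_{\theta'})\le\frac{15(\theta-\theta')^2}{s^2(M+1)^2}\qquad\text{for all }\theta,\theta'\in[-1,1].\tag{4}$$

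In each game below, the outcome set consists of all possible values of the listed variables.

**The star: parts (a) and (d).** There is a blind centre $0$, there are $q=k-s-1$ blind leaves $1,\dots,q$, and there are $s$ informers. Note that $q\ge\max(2,k/3)$. Take $M=\lfloor(v+1)/2\rfloor$.

An outcome consists of an index $J\in\{0,\dots,q\}$ and, for each $j\in\{0,\dots,q\}$, shares $(Y_{ji})_{i\le s}$ of the sign $\xi_j=2\cdot\mathbf 1\{J=j\}-1$. Informer $i$ sees $(Y_{0i},\dots,Y_{qi})$. The centre has loss $1/3$. Leaf $a$ has loss $1/3$ if $J=0$, loss $0$ if $J=a$, and loss $1$ otherwise. The informers have loss $1/3$ for part (a) and loss $1$ for part (d).

For leaves $a$ and $b$,
$$\ell_a-\ell_0=-\tfrac16-\tfrac13\xi_0-\tfrac12\xi_a,\qquad \ell_a-\ell_b=\tfrac12(\xi_b-\xi_a).$$
Replacing each sign by the sum of its shares, and assigning the constant to the centre, gives estimators of norm at most $2M-1\le v$.

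In (d) the informers are never optimal, so $v_{\rm all}\le v$. In (a), distinct leaves satisfy $\ell_a+\ell_b-2\ell_0\ge\frac13\mathbf 1\{J\ne0\}$. Their cells meet only in distributions supported on $J=0$, a set of dimension at most $d-3$. Every neighbouring pair therefore consists of a leaf and an action with loss $\ell_0$. Its set $\mathcal N_e$ contains the centre and all informers, so $v_{\rm loc}\le v$.

Under $u_0$ let $J=0$. Under $u_a$ let $J=a$ with probability $\varepsilon$ and $J=0$ otherwise. Given $J$, share the signs independently. Condition 1 holds with $\mathcal A_a=\{a\}$.

Let $\nu_j$ be an informer's signal law given $J=j$. The product measures $\nu_a$ and $\nu_0$ differ in two factors. By (4), each has divergence at most $x=60/(s(M+1))^2<2$. Hence
$$\chi^2\big((1-\varepsilon)\nu_0+\varepsilon\nu_a\,\|\,\nu_0\big)\le\varepsilon^2\big((1+x)^2-1\big)\le4\varepsilon^2x\le\frac{C\varepsilon^2}{(vk)^2}.$$
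This is a test of size $c_0vk\sqrt{\log k}$, and it is costly in (d). Lemma 5 gives both bounds.

**The path: parts (b) and (c).** The outcome contains a sign $\xi$ and a flag $F\in\{0,1\}$. For $p\ge2$ and $j=0,\dots,p$, let $\theta_j=-1+2j/p$ and give action $j$ the loss
$$\ell_j=\tfrac14\big(2+\theta_j\xi+\theta_j^2F\big).$$
Action $j$ is uniquely optimal when $\mathbb EF=1/4$ and $\mathbb E\xi=-\theta_j/2$, so it is Pareto optimal. By convexity in $\theta$, two non-consecutive actions are both optimal only if $\mathbb EF=0$. That condition defines a set of dimension at most $d-3$, so only consecutive actions can be neighbours. Their loss difference is
$$\ell_{j+1}-\ell_j=\frac{\xi}{2p}+\frac{(\theta_{j+1}^2-\theta_j^2)F}{4},\tag{5}$$
and the second term is at most $1/4$ in absolute value.

In the test take $F=0$, and let $\xi$ have mean $0,\varepsilon,-\varepsilon$ under $u_0,u_1,u_2$. Condition 1 holds with $\mathcal A_1=\{j:\theta_j<0\}$ and $\mathcal A_2=\{j:\theta_j>0\}$. It remains to choose the signals.

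For (b), take $p=k-1$. Add to the outcome independent noises $Z_{-1},\dots,Z_p$ of width $M=\lfloor pv\rfloor$, and let action $j$ see $(F,\ Z_j+\xi,\ Z_{j-1})$. The game is non-degenerate. Actions $j$ and $j+1$ recover $\xi=(Z_j+\xi)-Z_j$, so (5) gives $v_{\rm loc}\le M/(2p)+1/4\le v$. By (3) the test has size $c_0vk$.

For (c), take $p=k-s-1$ and make the path actions blind. Add shares of $\xi$ with width $M=\lfloor pv/2\rfloor$, and add $s$ informers with loss $1$, the $i$th of which sees $(F,Y_i)$. The informers are never optimal because $(\ell_0+\ell_p)/2\le3/4$. By (5), $v_{\rm glo}\le M/p+1/4\le v$. By (4) the test has size at least $c_0vk^2$. It is costly because the informers have gap at least $1/2$. Lemma 5 completes the proof. ∎

## 7 Proof of Theorem 3: upper bounds

The bound $\mathfrak R_n^*\le n$ is trivial. Fix a prior, let $A^*\in\Pi$ be a best action in hindsight, and let $G_t\in\Pi$ be optimal under $u_t$. Define
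$$\Delta_t(c)=\langle\ell_c-\ell_{G_t},u_t\rangle\ge0,\qquad\Gamma_t(c)=\sum_{\tau\le t}\Delta_\tau(c).$$
Both are $\mathcal F_t$-measurable. For any $\mathcal F_t$-measurable vectors $z_t$,
$$\mathfrak{BR}_n=\mathbb E\sum_{t,c}P_{tc}\Delta_t(c)-\mathbb E\,\Gamma_n(A^*)+\mathbb E\sum_t\langle\ell_{A^*}-z_t,\eta_t\rangle.\tag{6}$$

### Part (a)

Let $P_{ta}^*$ be the posterior probability that $A^*=a$, and $Q_a$ the posterior law of $X_t$ given this event. We omit actions with $P_{ta}^*=0$. Take a path from $a$ to $G_t$ as in Lemma 2(a), and let $U_a$ consist of $a$ and the sets $\mathcal N_e$ along it.

The policy samples $a\sim P_t^*$ and plays uniformly from $U_a$. This is a variant of the water transfer of Lattimore and Szepesvári (2019b, 2020b). Every $c\in U_a$ has $\Delta_t(c)\le\Delta_t(a)$, so the first two terms of (6) have nonpositive sum. Moreover,
$$\sum_{a:\,c\in U_a}P_{ta}^*\le kP_{tc}.\tag{7}$$
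Bounding this whole sum, rather than each term separately, is what saves the factor $\sqrt k$.

The information gained about $A^*$ in round $t$ is $I_t=\sum_{a,c}P_{ta}^*P_{tc}D_{tc}(Q_a)$. By Lemma 2(b), (1), Cauchy–Schwarz and (7),
$$\mathbb E_t\langle\ell_{A^*}-\ell_{G_t},\eta_t\rangle\le2v\sum_a\sum_{c\in U_a}P_{ta}^*\sqrt{2D_{tc}(Q_a)}\le2v\sqrt{2I_t\sum_a\sum_{c\in U_a}\frac{P_{ta}^*}{P_{tc}}}\le vk\sqrt{8I_t}.$$
Since $\mathbb E\sum_tI_t\le\log k$, we obtain $\mathfrak R_n^*\le vk\sqrt{8n\log k}$. ∎

### Part (b)

Assume that no Pareto optimal action has a duplicate, and put $V=vk\sqrt n$.

**Step 1: the policy.** Let $y(x)=\min\{1,x^{-5/4}\}$. In round $t$, give each action $c$ probability $y(\Gamma_t(c)/V)/k$, and add the remaining probability to $G_t$. Since $y$ is nonincreasing,
$$\sum_{t,c}P_{tc}\Delta_t(c)\le V\int_0^\infty y(x)\,dx=5V.\tag{8}$$

Let $g_t\in\Pi$ minimise $\Gamma_t$. The *level* in round $t$ is the least $i\ge0$ with $\Gamma_t(A^*)\le2^iV$. It is nondecreasing in $t$. Let $O_{ti}$ be the event that the level is $i$, and $\pi_i$ the probability that $O_{ti}$ holds for some $t$. Steps 2–4 prove that
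$$\mathbb E\sum_t\mathbf 1\{O_{ti}\}\langle\ell_{A^*}-\ell_{g_t},\eta_t\rangle\le CV\,2^{5i/8}\pi_i^{3/4}.\tag{9}$$

**Step 2: a growing metric.** Fix $i$ with $\pi_i>0$ and let $H_t=\{a\in\Pi:\Gamma_t(a)\le2^iV\}$. These sets decrease with $t$. Up to a term independent of $a$, we have $\Gamma_t(a)=\langle\ell_a,u_1+\dots+u_t\rangle$. By Lemma 2(a), a nonempty $H_t$ is therefore connected and contains $g_t$.

Give edge $e$ the length $|\mathcal N_e|\ge2$, and let $\operatorname{dist}_t$ be the shortest-path distance within $H_t$. Distances can only increase with $t$.

For $a\in\Pi$, let $\omega(a)$ be one plus the number of actions that are not Pareto optimal and lie in $\mathcal N_e$ for some edge $e$ at $a$. Lemma 2(b) gives $\omega(\Pi)\le2k$. Because there are no Pareto optimal duplicates, $|\mathcal N_e|\le2\omega(a)$ for each endpoint $a$ of $e$. It follows that
$$\text{a closed ball of radius $r$ in $H_t$ equals $H_t$ or has weight greater than $r/2$.}\tag{10}$$
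Indeed, follow a simple path from the centre until it first leaves the ball. Its length exceeds $r$, and each edge is at most twice as long as the weight of the vertex where it starts.

**Step 3: a chain from $g_t$ to $A^*$.** Let $r_j=4k\,2^{-j}$, and let $J$ be the first index with $r_J<2$. Add a symbol $\star$ with weight $\omega(\star)=2k$, which stands for $g_t$ in round $t$. On $O_{ti}$, define a probability vector $\mu_{tj}$ on $\Pi\cup\{\star\}$ as follows.

- If $\omega(H_t)\le r_j/2$, it is the point mass at $\star$.
- Otherwise, it is proportional to $\omega$ on the ball of radius $r_j$ about $A^*$.

By (10), $\mu_{tj}$ is supported within distance $r_j$ of $A^*$ in both cases, and
$$\mu_{tj}(b)\le2^{j+1}\frac{\omega(b)}{4k}.\tag{11}$$
Also $\mu_{t0}$ is the point mass at $\star$ and $\mu_{tJ}$ is the point mass at $A^*$.

The rounds in which $O_{ti}$ holds form an interval. Over that interval, the total variation distances between successive $\mu_{tj}$ sum to at most $j+1$. To see this, note that shrinking a ball from $\mathcal B$ to $\mathcal B'$ costs
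$$1-\frac{\omega(\mathcal B')}{\omega(\mathcal B)}\le\log\frac{\omega(\mathcal B)}{\omega(\mathcal B')}.$$
These costs telescope to at most $\log(2k/(r_j/2))\le j$. The change to $\star$ happens at most once and costs $1$.

**Step 4: one link of the chain.** Fix $1\le j\le J$. Apply Theorem 1 to pairs $(b,b')\in(\Pi\cup\{\star\})^2$, with
$$W_{t,bb'}=\mathbf 1\{O_{ti}\}\,\mu_{tj}(b)\,\mu_{t,j-1}(b'),\qquad\rho_{bb'}=\pi_i\frac{\omega(b)\omega(b')}{(4k)^2}.$$
Let $h_{t,bb'}=\ell_b-\ell_{b'}$ if $b,b'\in H_t$ and $\operatorname{dist}_t(b,b')\le3r_j$, and let it be zero otherwise. This vector is $\mathcal F_t$-measurable, and the first case applies whenever $W_{t,bb'}>0$.

By (11) we may take $B=2^{2j+1}/\pi_i$. Since $\sum\rho_{bb'}\le\pi_i$, we have $\mathsf{mass}\le2n\pi_i$. The two factors of $W_t$ move by at most $j+1$ and $j$, and one more unit leaves when the interval ends. Thus $\mathsf{out}\le(2j+2)\pi_i$.

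To estimate $h_{t,bb'}$, add the local estimators along a shortest path in $H_t$. Suppose action $c$ lies in $n_c$ of the sets $\mathcal N_e$ on this path. Then $n_c\le2$ and $\sum_cn_c\le3r_j$. If $n_c>0$, then $\ell_c$ lies between the loss vectors of two members of $H_t$. Hence $\Gamma_t(c)\le2^iV$ and $P_{tc}\ge2^{-5i/4}/k$. Therefore
$$\sum_c\frac{(vn_c)^2}{P_{tc}}\le6v^2kr_j2^{5i/4}=24v^2k^2\,2^{-j}2^{5i/4}=:\sigma^2 .$$
Theorem 1 now gives
$$\mathbb E\sum_{t,b,b'}W_{t,bb'}\langle h_{t,bb'},\eta_t\rangle\le CV\,2^{5i/8}\,(j+1)2^{-j/2}\,\pi_i\sqrt{\log(e/\pi_i)}.$$
Summed over $j$, the left side telescopes to the left side of (9). The series $\sum_j(j+1)2^{-j/2}$ converges and $\pi_i\sqrt{\log(e/\pi_i)}\le C\pi_i^{3/4}$. This proves (9).

**Step 5: summing over levels.** Let $\Lambda=\sum_{i\ge0}2^i\pi_i$, which is a finite sum. Reaching level $i\ge1$ requires $\Gamma_n(A^*)>2^{i-1}V$, so $\Lambda\le1+4\,\mathbb E\Gamma_n(A^*)/V$. By Hölder's inequality,
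$$\sum_i2^{5i/8}\pi_i^{3/4}=\sum_i2^{-i/8}(2^i\pi_i)^{3/4}\le C\Lambda^{3/4}.$$
Substituting (8) and (9) into (6) with $z_t=\ell_{g_t}$ gives
$$\mathfrak{BR}_n\le V\Big(5-\frac{\Lambda-1}4+C\Lambda^{3/4}\Big).$$
The bracket is bounded above uniformly in $\Lambda\ge0$. ∎

### Parts (c) and (d)

Play uniformly with probability $\gamma$ and play $G_t$ otherwise. The first two terms of (6) sum to at most $\gamma n$.

For (c), walk around a spanning tree of $\Pi$ and pad the walk by repeating its last vertex. This gives $b_0,\dots,b_{2^J-1}$ with $2^J\le4k$, covering $\Pi$, in which consecutive terms are equal or neighbours. Let $T$ be the first index with $b_T=A^*$, and let $T_j$ be $T$ rounded down to a multiple of $2^{J-j}$. Then
$$\ell_{A^*}-\ell_{b_0}=\sum_{j=1}^J\big(\ell_{b_{T_j}}-\ell_{b_{T_{j-1}}}\big).$$
The $j$th summand is determined by $T_j$, which has $2^j$ possible values, and it has an estimator of norm at most $2^{J-j}v$. Apply Theorem 1 with $W_t$ the indicator vector of $T_j$ and
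$$\rho_i=2^{-j},\quad B=2^j,\quad\mathsf{mass}=2n,\quad\mathsf{out}=1,\quad\sigma=2^{J-j}vk/\sqrt\gamma .$$
This yields
$$\mathfrak{BR}_n\le\gamma n+8vk^2\sqrt{n/\gamma}\,\sum_{j\ge1}2^{-j}\sqrt{\log(1+2^j)}\le\gamma n+12vk^2\sqrt{n/\gamma}.$$
Taking $\gamma=(vk^2)^{2/3}n^{-1/3}$ gives $13(vk^2n)^{2/3}$. If this $\gamma$ exceeds $1$, the bound follows from $\mathfrak R_n^*\le n$.

For the known bound (d), apply Theorem 1 once with the indicator vector of $A^*$. The regret is at most $\gamma n+2vk\sqrt{n\log(1+k)/\gamma}$, and we optimise $\gamma$ in the same way. ∎

## 8 Discussion and future directions

**Is the norm fundamental?** Theorem 3 says that it is in the worst case, for every $k$, $v$ and $n$ in its range. It does not determine the regret of an individual game. For example, let two actions see $Z+\xi$ and $Z$, and have losses $\mathbf 1\{\xi=1\}$ and a constant $\delta\in(0,1)$. The norm grows linearly with the width of $Z$, but the second action has regret at most $\delta n$.

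**Few signals.** The path game in part (b) uses many signals. We do not claim that $mk\sqrt n$ is optimal for non-degenerate games when $m$ is held fixed.

**Compact action sets.** Masking also shows that the minimax theorem with finitely supported priors does not extend to compact action sets. Let the outcome be a sign $\xi$ and an angle $z$. An action is a guess of $\xi$, with zero-one loss, together with a number $a\in[0,1]$. Its signal is $z+a\xi \bmod 2\pi$. Under a finitely supported prior, all but finitely many $a$ reveal $\xi$, so the Bayesian regret is $O(\sqrt n)$. If $\xi$ is constant and the angles are i.i.d. uniform, the signals carry no information, so every measurable policy has worst-case regret at least $n/2$.

**Algorithms.** Our upper bounds pass through minimax duality. It would be interesting to attain part (b) with an efficient adversarial algorithm.

## Appendix A: Proof of Theorem 4

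Write $\lambda=\min(k,d)$ and $r=\min(d,k(m-1))$, so that $n_0=\lambda^r$ and $r\ge\lambda$.

**Upper bounds.** Form the zero-one matrix whose rows are the indicators of the nonempty sets $\{x:\Phi(c,x)=\sigma\}$. For local estimators, keep only $c\in\mathcal N_e$. The rows of each action sum to the all-ones vector, so the rank is at most $r+1$. Each column has at most $k$ ones.

The vector $\ell_a-\ell_b$ lies in the row space. Choose a maximal nonsingular submatrix and solve for the coefficients of the corresponding rows by Cramer's rule. The denominator is a nonzero integer. Each column of a numerator has at most $\lambda+1$ nonzero entries, all in $[-1,1]$. Hadamard's inequality gives an estimator of norm at most $(\lambda+1)^{(r+1)/2}=n_0^{1/2+o(1)}$. Since $k\le2^r=n_0^{o(1)}$, Theorem 3(a,c) gives both upper bounds.

**From set systems to games.** Distinguish two outcomes, the *source* and the *sink*. Suppose that $E_0=\{\text{source}\},E_1,\dots,E_{d-2}$ avoid the sink and have linearly independent indicators. Distribute these sets among the actions so that each action holds disjoint sets. An action reports which of its sets contains the outcome, or that none does.

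Together with the all-ones vector, the indicators form a basis of $\mathbb R^d$. Hence every vector has an estimator, and there is a unique signed measure $\delta$ with
$$\delta(E_0)=1,\qquad\delta(E_i)=0\quad(i\ge1),\qquad\delta([d])=0 .$$

Give one action the loss $\mathbf 1\{\delta>0\}$ and all others the loss $\mathbf 1\{\delta\le0\}$. There is one edge and its set $\mathcal N_e$ contains every action, so the game is locally observable. For a globally observable version, give all these actions loss $1$ and add two blind actions with the two losses above.

Choose a distribution $w$ with $w(\{\delta>0\})=1/2$ and mass at least $1/4$ on each of the source and the sink. Put
$$u_0=\frac w2+\frac{|\delta|}{2\|\delta\|_1},\qquad u_{1},u_2=u_0\pm\frac{\varepsilon\delta}{2\|\delta\|_1}.$$
These are distributions, and $u_1,u_2$ give $\{\delta>0\}$ probability $1/2\pm\varepsilon/4$. The worse of the two losses therefore has gap $\varepsilon/2$.

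Only the action holding $E_0$ has a signal law that changes. Two of its signals, "source" and "none", change in probability by $\varepsilon/(2\|\delta\|_1)$. Each has probability at least $1/8$ under $u_0$, so the $\chi^2$-divergence is at most $4\varepsilon^2/\|\delta\|_1^2$. This is a test of size $c_0\|\delta\|_1$, and it is costly in the second version.

By Lemma 5, it remains to make $\|\delta\|_1$ large. Copying outcomes or actions preserves observability and the test, so we may use fewer than $d$ outcomes or $k$ actions.

**Three actions.** Let $q=\lfloor(d-2)/3\rfloor$. Use a sink, outcomes $x_0,\dots,x_q$ with source $x_0$, and outcomes $y_j,z_j$ for $0\le j<q$. The first action holds the sets $\{x_j,y_j\}$ and the second holds the sets $\{x_j,z_j\}$. The third holds $\{x_0\}$ and the sets $\{y_j,z_j,x_{j+1}\}$. The system is triangular and $\delta(x_{j+1})=2\delta(x_j)$. Hence $\|\delta\|_1\ge2^q$.

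**Many actions.** Alon and Vũ (1997) prove that, as $s\to\infty$, there are invertible matrices $T\in\{0,1\}^{s\times s}$ whose inverse has an entry of absolute value $s^{(1/2+o(1))s}$. Permute rows and columns to make this entry $(T^{-1})_{11}$. Set
$$r'=\min\{d-2,(k-3)(m-1)\},\qquad q=\lceil r'/(k-3)\rceil,\qquad s=\lfloor r'/q\rfloor .$$
Then $q\le m-1$, $(\lambda-5)/2\le s\le k-3$ and $qs=(1-o(1))r$.

Use a sink, a source $(0,1)$, and outcomes $(j,l)\in[q]\times[s]$. For $j\in[q]$ and $i\in[s]$, let
$$E_{ji}=\{(j,l):T_{il}=1\},$$
with $(j-1,1)$ added when $i=1$. Put $E_{01}=\{(0,1)\}$. The system is block triangular with invertible diagonal blocks, so the indicators are independent.

For each $i\ge2$, one action holds $E_{1i},\dots,E_{qi}$. Two further actions hold the sets $E_{j1}$ with $j$ even and with $j$ odd. Each action holds at most $q$ disjoint sets and so has at most $m$ signals. Including the two blind actions, there are at most $s+3\le k$ actions.

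The equations for block $j$ give $\delta(j,1)=-(T^{-1})_{11}\,\delta(j-1,1)$. Therefore
$$\|\delta\|_1\ge|(T^{-1})_{11}|^q=s^{(1/2+o(1))qs}=n_0^{1/2+o(1)} .\qquad∎$$

## Appendix B: Proof of Lemma 2

For (a), restrict the game to $\Pi$. This game is non-degenerate and has the same cells. The paths to the root in the tree of Lattimore and Szepesvári (2019b, Section 8) are paths of neighbours with nonincreasing expected loss, as required.

For (b), let $\mathcal K=\operatorname{conv}\{\ell_c:c\in[k]\}$. A Pareto optimal loss vector is a vertex of $\mathcal K$, since it is the unique minimiser at a generic point of its cell.

Let $a,b$ be neighbours and let $u$ be in the relative interior of $C_a\cap C_b$. If $c$ is optimal under $u$, then $\langle\ell_c-\ell_a,\cdot\rangle$ is nonnegative on $C_a\cap C_b$ and zero at $u$. It therefore vanishes on the span of $C_a\cap C_b$, which is $(\ell_a-\ell_b)^\perp$. So $\ell_c$ lies on the line through the vertices $\ell_a$ and $\ell_b$, and $[\ell_a,\ell_b]$ is the face of $\mathcal K$ exposed by $u$. Distinct one-dimensional faces meet only at vertices, which proves both claims. ∎
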